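# The Price of Rotating First in Spherical Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Spherical dimension reduction summarizes a dataset in $\mathbb R^d$ by a $k$-dimensional sphere. Methods such as Spherical Rotation Component Analysis (SRCA) first choose coordinates, usually by PCA, and only then look for the sphere. We ask how much geometric loss this order of operations gives away, compared with the best sphere in any position.

For spheres fitted inside the top $k+q$ principal components, we determine the worst-case ratio exactly. It does not depend on $k$ or $d$. It equals $1+1/q$ for $q=1,2,3$ and is strictly larger for $q\ge4$, where it is given by the root of a cubic. Consequently $k+(2+o(1))/\varepsilon$ components are necessary and sufficient for relative error $\varepsilon$, whereas the general bound for shape fitting asks for $O(k/\varepsilon^2)$. We also find the exact worst-case excess loss for every trailing spectrum, and show that no deterministic rule based on the covariance matrix improves on PCA. Finally, the SRCA optimum is always within a factor $2$ of the best sphere, and its exhaustive search over coordinate subsets lowers this factor if and only if $k\le2$.

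*Keywords:* principal component analysis, sphere fitting, dimension reduction, approximation ratio.

## 1 Introduction

A low-dimensional sphere has a center, a radius and a plane in which it lies. The plane carries most of the parameters, and it is usually fixed first by a linear method that takes no account of curvature. This paper measures the cost of that step.

### 1.1 Motivation: Choosing a Rotation

SRCA (Luo, Purvis and Li, 2022) rotates the data, searches over subsets of $k+1$ coordinates, and minimizes the mean squared point-to-sphere distance for each subset. Its authors prove that, with the PCA rotation, the optimal loss is no larger than that of PCA or of spherical PCA (SPCA; Li, Mukhopadhyay and Dunson, 2022).

The rotation itself is a tuning parameter, and it matters. On the Banknote data with $k=1$, their reported errors range from 13.4 to 27.5 over seven rotations. With $k=2$, ICA beats the default PCA rotation. Such comparisons cannot tell whether an untried rotation would be far better than all seven. We therefore ask:

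> How far can the PCA rotation be from the best rotation, and how much of the gap is recovered by searching over coordinates or by keeping a few more components?

### 1.2 Related Literature

Fitting a plane and then a circle is a standard recipe in $\mathbb R^3$. A note by Fisher (n.d.) doubts that it is good enough, because the projection loses information. SPCA uses the same recipe in any dimension, with error bounds for data sampled from a sphere under Gaussian noise. Monem, Dryden and George (2025) use a preliminary PCA to accelerate principal nested spheres. For the second stage, Har-Peled (2006) gives a $(1+\varepsilon)$-approximation to the least-squares sphere in fixed dimension.

The closest guarantees for the first stage come from clustering and coresets (Table 1.1). The bounds of Drineas et al. (2004) and Cohen et al. (2015) concern costs that are residuals of a linear projection. In those problems a projected solution is again a solution, whereas a projected sphere is an ellipsoid. The bound of Feldman, Schmidt and Sohler (2020) does apply to spheres. It preserves the loss of all low-dimensional shapes at once, which is more than we ask, and it is the best bound we know of for our question.

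| Reference | Problem | Components | Ratio |
|---|---|---|---|
| Drineas et al. | $k$-means | $k$ | $2$ |
| Cohen et al. | constrained rank-$k$ projection | $\lceil k/\varepsilon\rceil$ | $1+\varepsilon$ |
| Feldman et al. | shapes in $O(k)$ dimensions | $O(k/\varepsilon^2)$ | $1+\varepsilon$ |
| This paper | $k$-spheres | $k+1$ | $2$ (sharp) |
| This paper | $k$-spheres | $k+\lceil2/\varepsilon\rceil$ (constant 2 sharp) | $1+\varepsilon$ |

**Table 1.1:** Guarantees for fitting after PCA.

Our upper bound moves a sphere by the direct rotation between two subspaces (Davis and Kahan, 1970). Moving shapes into a smaller subspace and applying triangle inequalities also appears in Varadarajan and Xiao (2012), as do geometrically spaced points in a lower bound. The fact that planes are limits of spheres is used by Li et al. and Luo et al. The sharp constants come from balancing these two competitors, the rotated sphere and the plane.

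## 2 Methodology

The retained dimension, called $d'$ by Luo et al., is denoted by $k\ge1$. The data $x_1,\dots,x_n\in\mathbb R^d$ are centered, and repeated points are allowed. Let $X$ be a uniformly chosen data point. Let $\Sigma=\mathbb E XX^T$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $e_1,\dots,e_d$. Put
$$H_p=\operatorname{span}(e_1,\dots,e_p),\qquad T_p=\sum_{i>p}\lambda_i .$$
Thus $T_p$ is the mean squared error of $p$-dimensional PCA. We write $P_F$ for the orthogonal projection onto $F$.

### 2.1 Geometric Loss Function

A sphere is a set $S=\{x\in F:\|x-c\|=r\}$, where $F$ is an affine $(k+1)$-plane, $c\in F$ and $r\ge0$. We call $F$ its *carrier*. Its loss is
$$\mathscr L(S)=\mathbb E\operatorname{dist}^2(X,S)=\mathbb E\operatorname{dist}^2(X,F)+\mathbb E(\|P_FX-c\|-r)^2. \tag{2.1}$$
Translating $S$ perpendicularly to $F$ until $0\in F$ does not increase the first term and leaves the second unchanged. We therefore take carriers to be linear subspaces.

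Suppose that along a sequence of spheres the carriers converge to $F$, and that
$$\|c\|\to\infty,\qquad c/\|c\|\to u,\qquad \|c\|-r\to\beta. \tag{2.2}$$
Then the signed radial residual of each $x$ tends to $\beta-\langle u,x\rangle$. Hence $\operatorname{dist}(x,S)$ tends to the distance from $x$ to the $k$-plane $\{y\in F:\langle u,y\rangle=\beta\}$. Every $k$-plane in $F$ is such a limit.

### 2.2 PCA, SPCA and SRCA Revisited

For a subspace $H$, let $L(H)$ be the infimum of $\mathscr L(S)$ over spheres with carrier in $H$. This is the loss obtained by projecting the data onto $H$ and fitting the best sphere there. Write
$$L_p=L(H_p),\qquad L^*=L(\mathbb R^d).$$
For an orthonormal basis $R=(b_1,\dots,b_d)$, the optimal value of SRCA, with identity weight matrix and no penalty, is
$$L_R=\min_{|\mathcal I|=k+1}L\big(\operatorname{span}(b_i:i\in\mathcal I)\big).$$
Thus $L^*=\inf_RL_R$. We write $L_{\rm SRCA}$ for $L_R$ with the PCA basis. By (2.1) and (2.2),
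$$T_{k+1}\le L^*\le L_{\rm SRCA}\le L_{k+1}\le T_k . \tag{2.3}$$
These inequalities alone give no bound on $L_{\rm SRCA}/L^*$, since $T_k/T_{k+1}$ is unbounded.

SPCA also works in $H_{k+1}$, but it minimizes an algebraic loss, whose bias toward small circles is well known (Chernov, 2010). It has no finite ratio. On the four points $(\pm1,0),(0,\pm\epsilon)$ it returns the center $0$ and loss $(1-\epsilon)^2/4$, while $L^*\le\epsilon^2/2$.

### 2.3 Covariance Rules

A *covariance rule* is a deterministic map that assigns to each covariance matrix a $p$-dimensional subspace or, for SRCA, an orthonormal basis. PCA with any fixed way of breaking ties is a covariance rule. So are varimax and quartimax rotations of its loadings. ICA is not.

## 3 Theoretical Results

The results below make no assumption on how the data were generated. They concern the global infima defined above, which a local optimizer need not reach. Proofs are in Appendix B.

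### 3.1 Excess Loss

**Theorem 1.** *Let $k<p<d$. If $\lambda_{p+1}=0$, then $L_p=L^*$. Otherwise*
$$L_p-L^*\le\Delta_p:=\frac{2\lambda_{p+1}}{1+\sqrt{\lambda_{p+1}/\lambda_{k+1}}}, \tag{3.1}$$
*and*
$$L_p-L^*\le\frac{2\lambda_{p+1}}{\lambda_p+\sqrt{\lambda_p\lambda_{p+1}}}\,(L_p-T_{k+1}). \tag{3.2}$$

By (3.1), discarding any number of components costs less than twice the largest discarded eigenvalue. By (3.2), a spectral gap makes the relative error small.

For $p=k+1$, the coefficient in (3.2) equals $\Delta_{k+1}/\lambda_{k+1}$. Also $1-T_{k+1}/L_{k+1}\le\lambda_{k+1}/T_k$ by (2.3). This gives a guarantee that can be read from the spectrum before any sphere is fitted:
$$1-\frac{L^*}{L_{\rm SRCA}}\le1-\frac{L^*}{L_{k+1}}\le\frac{\Delta_{k+1}}{T_k}. \tag{3.3}$$

### 3.2 Minimax Optimality

The bound (3.1) is sharp for every trailing spectrum, and no other covariance rule can lower it.

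**Theorem 2.** *Fix $k<p<d$ and numbers $\lambda_{k+1}\ge\dots\ge\lambda_d\ge0$ with $\lambda_{p+1}>0$. For every covariance rule selecting a $p$-dimensional subspace $H$, and every $\epsilon>0$, there is a dataset with these trailing eigenvalues such that*
$$L(H)\ge T_k-\epsilon,\qquad L^*\le T_k-\Delta_p+\epsilon .$$

On these datasets no sphere in $H$ improves appreciably on the best $k$-plane. The leading $k$ eigenvalues are not prescribed, and the construction makes them large.

### 3.3 Approximation Ratio

Define
$$C_q=\begin{cases}1+\dfrac1q,&q=1,2,3,\\[2mm] 1+\dfrac1{t(t+1)^2-1},&q\ge4,\ \text{where }t>1\text{ solves }2t^3+t^2=q.\end{cases}$$

**Theorem 3.** *For all $k,q\ge1$ and $d>k+q$, every dataset in $\mathbb R^d$ satisfies*
$$L_{k+q}\le C_q\,L^*.$$
*The constant cannot be lowered, either for PCA or for any other covariance rule selecting $k+q$ dimensions. Moreover, $1+1/q<C_q\le1+2/q$ for $q\ge4$, and $q(C_q-1)\to2$.*

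The formula changes because the worst spectrum changes. For $q\le3$ it is flat, with $\lambda_{k+1}=\dots=\lambda_{k+q+1}$. For $q\ge4$ the first of these eigenvalues is $t^2$ times the others.

The upper bounds in Theorems 1 and 3 hold, with the same proofs, for any distribution with finite second moments. They also hold for any isometry-invariant family of closed sets that includes the $k$-spheres and whose members each lie in a $(k+1)$-plane. Ellipsoids are one example.

### 3.4 Exhaustive Search

SRCA examines $\binom d{k+1}$ coordinate subsets, whereas $L_{k+1}$ uses only the leading one. Let $\kappa_k$ be the supremum of $L_{\rm SRCA}/L^*$ over datasets with $L^*>0$, in all ambient dimensions.

**Theorem 4.**

*(a) If $k\ge3$, then $\kappa_k=2$. Moreover, every covariance rule for choosing $R$ has $\sup L_R/L^*\ge2$, already for $d=k+2$.*

*(b) If $k\in\{1,2\}$, then $1+1/\sqrt2\le\kappa_k<2$.*

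In summary, the leading subset alone guarantees a factor $2$. For $k\ge3$, neither the subset search nor another covariance rule improves this guarantee. Letting the sphere tilt within one extra principal component improves it to $3/2$.

## 4 Numerical Illustration

Table 4.1 lists some values of the sharp constant.

| $q$ | 1 | 2 | 3 | 4 | 9 | 20 | 63 |
|---|---|---|---|---|---|---|---|
| $C_q$ | $2$ | $3/2$ | $4/3$ | $\approx1.2517$ | $75/67$ | $18/17$ | $48/47$ |

**Table 4.1:** Worst-case ratio with $k+q$ principal components.

Luo et al. report the PCA errors $T_p$ for seven datasets, and differences of these errors give the eigenvalues needed in (3.3). Table 4.2 is computed from their rounded values and involves no new fitting. On Climate, for example, no rotation can lower the SRCA optimum by more than 7%.

| | Banknote | Power Plant | User Knowledge | Ecoli | Concrete | Leaf | Climate |
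|---|---|---|---|---|---|---|---|
| $k=1$ | 1.50 | 1.25 | 1.42 | 1.32 | 1.29 | 1.42 | 1.07 |
| $k=2$ | 1.58 | 1.70 | 1.53 | 1.61 | 1.31 | 1.28 | 1.07 |

**Table 4.2:** The upper bound $T_k/(T_k-\Delta_{k+1})$ on $L_{\rm SRCA}/L^*$.

## 5 Contribution

We have determined the worst-case cost of applying PCA before fitting a sphere, both as an excess loss and as a ratio. The number of extra components needed for a given accuracy does not grow with the dimension of the sphere. The results also support the default rotation of SRCA, which is minimax optimal among covariance rules for $k\ge3$.

The exact values of $\kappa_1$ and $\kappa_2$ remain open. Our extremal datasets have heavy tails, so smaller constants may hold under moment or log-concavity assumptions.

## References

Chernov, N. (2010). *Circular and Linear Regression: Fitting Circles and Lines by Least Squares*. CRC Press.

Cohen, M. B., S. Elder, C. Musco, C. Musco, and M. Persu (2015). Dimensionality reduction for $k$-means clustering and low rank approximation. In *STOC*. arXiv:1410.6801.

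Davis, C. and W. M. Kahan (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis 7*, 1–46.

Drineas, P., A. Frieze, R. Kannan, S. Vempala, and V. Vinay (2004). Clustering large graphs via the singular value decomposition. *Machine Learning 56*, 9–33.

Feldman, D., M. Schmidt, and C. Sohler (2020). Turning big data into tiny data: Constant-size coresets for $k$-means, PCA, and projective clustering. *SIAM Journal on Computing 49*. arXiv:1807.04518.

Fisher, R. B. (n.d.). Least-square fitting of circles to 3D point data. CVonline, University of Edinburgh.

Har-Peled, S. (2006). How to get close to the median shape. In *SoCG*. arXiv:2601.12529.

Li, D., M. Mukhopadhyay, and D. B. Dunson (2022). Efficient manifold approximation with spherelets. *Journal of the Royal Statistical Society, Series B 84*. arXiv:1706.08263.

Luo, H., J. E. Purvis, and D. Li (2022). Spherical rotation dimension reduction with geometric loss functions. arXiv:2204.10975.

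Monem, M., I. L. Dryden, and F. George (2025). Principal nested spheres for high-dimensional data. arXiv:2511.08398.

Varadarajan, K. and X. Xiao (2012). On the sensitivity of shape fitting problems. arXiv:1209.4893.

## Appendix A. Extremal Examples

### A.1 Anchored Multiscale Datasets

All our lower bounds use datasets with three parts. Heavy *anchors* force a good sphere through prescribed points. A *signal* lies near one particular sphere. *Noise* completes the covariance, and it is spread over so many scales that curvature does not help to fit it.

Write $[x]$ for the measure with mass $1/2$ at each of $x$ and $-x$. For a finite measure $\pi$, put $\mathscr L(S\mid\pi)=\int\operatorname{dist}^2(x,S)\,d\pi$, and define $L(H\mid\pi)$ accordingly.

Fix $0\le j\le k$, orthonormal vectors $a_1,\dots,a_j$ with span $A$, and $r_0>0$. Let $V=A^\perp$ and $N=d-j$. Fix a nonzero positive semidefinite operator $\Sigma_0$ on $V$. Put $K=\sqrt{\operatorname{tr}\Sigma_0}$, and let $\Lambda$ be the sum of the $d-k$ smallest eigenvalues of $\Sigma_0$.

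A signal is a measure $\mu=\sum_{i=1}^{n_0}[v_i]$ with $n_0\ge1$, $v_i\in V$ and $\sum v_iv_i^T\preceq\Sigma_0$. Write $\Sigma_0-\sum v_iv_i^T=\sum_{i=1}^N\xi_i\xi_i^T$ with $\xi_i\in V$, allowing zero vectors. For positive integers $J$ and $M$, set
$$\nu_J=\frac1J\sum_{\ell=1}^J4^{-\ell}\sum_{i=1}^N[2^\ell\xi_i],\qquad \pi_{J,M}=\mu+\nu_J+M\sum_{i=1}^j[r_0a_i].$$
The measure $\pi_{J,M}$ is centered and has rational weights. Its second moment matrix is $Mr_0^2I_A\oplus\Sigma_0$, **whatever the signal**. Dividing it by its total mass, and dilating space by the square root of that mass, gives a dataset with this covariance and the same values $L(H)$. We may therefore treat $\pi_{J,M}$ as a dataset.

Call a sphere *anchored* if it contains all the points $\pm r_0a_i$. Its carrier then contains $A$, and its center lies in $V$. Define its *gain* by
$$\gamma(S)=\sum_i\|v_i\|^2-\mathscr L(S\mid\mu).$$
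Let $\gamma(H)$ be the supremum of $\gamma(S)$ over anchored spheres with carrier in $H$, or $-\infty$ if there are none.

**Lemma 1.** *(i) For every anchored sphere $S$,*
$$\mathscr L(S\mid\pi_{J,M})\le\operatorname{tr}\Sigma_0-\gamma(S)+N\operatorname{dist}^2(0,S)/J .$$
*(ii) Fix $J\ge4K^2$, and suppose that subspaces $H^{(M)}$ converge to $H$ along a sequence $M\to\infty$. Then*
$$\liminf_M L(H^{(M)}\mid\pi_{J,M})\ge\min\{\Lambda,\ \operatorname{tr}\Sigma_0-\gamma(H)\}-C/\sqrt J,$$
*where $C$ depends only on $K$ and $N$.*

*Proof.* (i) If $z\in S$ is nearest to $0$, then $\mathscr L(S\mid[x])\le\|x\|^2+\|z\|^2$. Sum this over $\nu_J$, whose mass is at most $N/J$.

(ii) We may assume that the lower limit is finite. Choose spheres whose losses converge to it along a subsequence. Their distances from $v_1$ are bounded, so $|\|c\|-r|=\operatorname{dist}(0,S)$ is bounded. By compactness and (2.2), along a further subsequence the carriers converge to some $F\subset H$, and the distance functions converge pointwise to that of a sphere or a $k$-plane $S\subset F$. Since $M\to\infty$, this limit contains the anchors. It suffices to bound $\mathscr L(S\mid\mu+\nu_J)$ from below.

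Every $k$-plane $E$ whose direction space contains $A$ satisfies
$$\mathscr L(E\mid\mu+\nu_J)\ge\Lambda. \tag{A.1}$$
Indeed, translating $E$ to the origin does not increase its loss, and the translate is the sum of $A$ and a $(k-j)$-dimensional subspace of $V$. This settles the case where $S$ is a plane.

Now let $S$ be an anchored sphere. If $r>\|c\|+2K$, then $\operatorname{dist}(\pm v_1,S)>K$, and the loss exceeds $K^2\ge\Lambda$. Otherwise $S$ lies in the ball of radius $2\|c\|+2K$ about $0$, so
$$\operatorname{dist}^2(x,S)\ge\|x\|^2-4(\|c\|+K)\|x\| . \tag{A.2}$$

*Case $\|c\|\le\sqrt J$.* Since $\int\|x\|\,d\nu_J\le NK/J$, integrating (A.2) over $\nu_J$ gives
$$\mathscr L(S\mid\mu+\nu_J)\ge\operatorname{tr}\Sigma_0-\gamma(S)-6NK/\sqrt J .$$

*Case $\|c\|>\sqrt J$.* Let $E=F\cap c^\perp$, a $k$-dimensional subspace containing $A$. With $D_\pm=\|c\pm P_Fx\|$, we have
$$\frac12\sum_\pm(D_\pm-r)^2\ge\frac{(D_+-D_-)^2}4=\frac{4\langle c,x\rangle^2}{(D_++D_-)^2}\ge\frac{\langle c,x\rangle^2}{\|c\|^2+\|x\|^2}.$$
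Since $\operatorname{dist}^2(x,E)=\operatorname{dist}^2(x,F)+\langle c,x\rangle^2/\|c\|^2$, it follows that
$$\mathscr L(S\mid[x])\ge\operatorname{dist}^2(x,E)-\|x\|^4/\|c\|^2.$$
By (A.2) and $\|c\|>2K$, we also have $\mathscr L(S\mid[x])\ge\operatorname{dist}^2(x,E)-6\|c\|\|x\|$. Use the first bound when $\|x\|\le\|c\|$ and the second otherwise. This gives
$$\mathscr L(S\mid[x])\ge\operatorname{dist}^2(x,E)-6\|x\|^2\min\Big\{\frac{\|x\|}{\|c\|},\frac{\|c\|}{\|x\|}\Big\}.$$
The error term integrates to at most $6K^3/\sqrt J$ over $\mu$. It integrates to at most $24K^2/J$ over $\nu_J$, because $\sum_\ell\min\{2^\ell s,(2^\ell s)^{-1}\}\le4$ for every $s>0$. Now apply (A.1). $\square$

### A.2 A Ten-Point Configuration

**Lemma 2.** *Let $b_1,\dots,b_4$ be an orthonormal basis of $\mathbb R^4$. Put $y_5=-(b_1+\dots+b_4)$ and $y_i=6b_i+y_5$ for $i\le4$. For every $c\in\mathbb R^4$ and $r\ge0$,*
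$$Q:=\frac12\sum_{i=1}^5\sum_\pm(\|c\pm y_i\|-r)^2\ge8 .$$

*Proof.* We have $\|y_5\|^2=4$, $\|y_i\|^2=28$ for $i\le4$, and $\sum_{i\le4}y_iy_i^T=36I-8y_5y_5^T$. Put $t=\|c\|^2$ and write $\|c\pm y_i\|=m_i\pm\delta_i$. Then
$$m_i^2+\delta_i^2=t+\|y_i\|^2,\qquad m_i\delta_i=\langle c,y_i\rangle .$$
The pairwise formula for the variance gives
$$Q=\sum_i\delta_i^2+\sum_i(m_i-r)^2\ge\sum_i\delta_i^2+\frac15\sum_{i\le4}(m_i-m_5)^2 .$$
Let $\eta=2/(11t+144)$, so that $\eta\le1/72$. For $i\le4$,
$$5(m_i+m_5)^2\le\tfrac{25}3m_i^2+\tfrac{25}2m_5^2\le22t+288=4/\eta$$
and
$$(m_i^2-m_5^2)^2=(24+\delta_5^2-\delta_i^2)^2\ge576+48(\delta_5^2-\delta_i^2).$$
Therefore
$$Q\ge576\eta+(1-12\eta)\sum_{i\le4}\delta_i^2+(1+48\eta)\delta_5^2 .$$
Put $s=\langle c,y_5\rangle^2\in[0,4t]$. Since $\delta_i^2\ge\langle c,y_i\rangle^2/(t+\|y_i\|^2)$,
$$Q\ge576\eta+(1-12\eta)\frac{36t-8s}{t+28}+(1+48\eta)\frac s{t+4}.$$
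The right side is affine in $s$, so it suffices to check the endpoints. At $s=0$, using $576\eta=8-44t\eta$, it is at least
$$8-\frac{88t}{11t+144}+\frac{30t}{t+28}\ge8 .$$
At $s=4t$ it equals
$$8+\frac{16\,\eta\,t\,(t+592)}{(t+4)(t+28)}\ge8.\qquad\square$$

## Appendix B. Related Proofs

### B.1 Proof of Theorem 1

All the upper bounds follow from one lemma.

**Lemma 3.** *Let $k<p<d$ and $\tau=\sqrt{\lambda_{p+1}}$. If a sphere $S$ has $\mathscr L(S)<L_p$, then there are numbers $\sigma\ge\sqrt{\lambda_p}$ and $0<h\le\sigma$ such that*
$$h^2\le L_p-T_{k+1},\qquad L_p-\mathscr L(S)\le\frac{2\tau^2h^2}{\sigma(\sigma+\tau)} .$$

*Proof.* **Step 1: principal vectors.** Let $F$ be the carrier of $S$. Choose an orthonormal basis $f_1,\dots,f_{k+1}$ of $F$ that diagonalizes the form $\|P_{H_p}f\|^2$. The vectors $P_{H_p}f_i$ are then orthogonal. Since $p\ge k+1$, we can write
$$f_i=\cos\theta_i\,u_i+\sin\theta_i\,w_i,\qquad\theta_i\in[0,\pi/2],$$
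with $u_i\in H_p$ orthonormal and $w_i\perp H_p$ unit vectors. Put $\sigma_i^2=u_i^T\Sigma u_i$. We have $\sigma_i^2\ge\lambda_p$, $w_i^T\Sigma w_i\le\tau^2$ and $u_i^T\Sigma w_i=0$.

Not all $\theta_i$ vanish, because $\mathscr L(S)<L_p$. Define
$$s^2=\sum_i\sin^2\theta_i,\qquad\sigma^2=s^{-2}\sum_i\sigma_i^2\sin^2\theta_i\ \ge\lambda_p .$$
Let $G=\operatorname{span}(u_1,\dots,u_{k+1})$, and put
$$b=\mathbb E\operatorname{dist}^2(X,G)\ge T_{k+1},\qquad a=\big(\mathbb E\operatorname{dist}^2(P_FX,S)\big)^{1/2}.$$
Since $f_i^T\Sigma f_i\le\sigma_i^2-(\sigma_i^2-\tau^2)\sin^2\theta_i$, formula (2.1) gives
$$\mathscr L(S)\ge b+a^2+s^2(\sigma^2-\tau^2). \tag{B.1}$$
In particular $L_p>b+a^2$. Set $h=\sqrt{L_p-b}$. Then $h>a$ and $h^2\le L_p-T_{k+1}$.

**Step 2: two competitors in $G$.** The $k$-plane $G\cap u_i^\perp$ has loss $b+\sigma_i^2$ and is a limit of spheres in $H_p$. Hence $h\le\min_i\sigma_i\le\sigma$.

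Next let $U:F\to G$ be the isometry with $Uf_i=u_i$. The sphere $US$ lies in $H_p$, so the triangle inequality in $L^2$ gives
$$h\le\big(\mathbb E\operatorname{dist}^2(P_GX,US)\big)^{1/2}\le a+\delta,$$
where
$$\delta^2=\mathbb E\|P_GX-UP_FX\|^2=\sum_i\mathbb E\langle u_i-f_i,X\rangle^2\le\sum_i(1-\cos\theta_i)^2\sigma_i^2+s^2\tau^2 .$$

**Step 3: merging the angles.** For $z\in[0,1]$, put
$$D(z)=\sqrt{z^2\sigma^2+z(2-z)\tau^2}.$$
Define $z_0\in(0,1]$ by $z_0(2-z_0)=\min\{s^2,1\}$. We claim that $h\le a+D(z_0)$.

If $s^2\ge1$, this holds because $D(1)\ge\sigma\ge h$. If $s^2<1$, then $\cos\theta_i\ge1-z_0$ for every $i$, so
$$(1-\cos\theta_i)^2=\sin^2\theta_i\,\frac{1-\cos\theta_i}{1+\cos\theta_i}\le\sin^2\theta_i\,\frac{z_0}{2-z_0}.$$
Multiplying by $\sigma_i^2$ and summing gives $\delta\le D(z_0)$, which proves the claim.

Since $D(0)=0$ and $a<h$, there is $z\in(0,z_0]$ with $a=h-D(z)$. As $s^2\ge z(2-z)$, inequality (B.1) yields
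$$L_p-\mathscr L(S)\le h^2-(h-D(z))^2-z(2-z)(\sigma^2-\tau^2)=2hD(z)-2z\sigma^2 .$$

**Step 4: eliminating $z$.** Write $D(z)^2=z\,[(\sigma^2-\tau^2)z+2\tau^2]$. By the AM–GM inequality and $h\le\sigma$,
$$2hD(z)\le\sigma(\sigma+\tau)z+\frac{h^2}{\sigma(\sigma+\tau)}\big[(\sigma^2-\tau^2)z+2\tau^2\big]\le2z\sigma^2+\frac{2\tau^2h^2}{\sigma(\sigma+\tau)}.\qquad\square$$

We now prove the theorem. If $\tau=0$, Lemma 3 shows that no sphere has loss below $L_p$. Otherwise, (3.2) follows from $\sigma^2\ge\lambda_p$ and $h^2\le L_p-T_{k+1}$.

For (3.1), note that $L_p\le T_k$ gives $h^2\le\lambda_{k+1}$. Using $\sigma\ge h$,
$$\frac{2\tau^2h^2}{\sigma(\sigma+\tau)}\le\frac{2\tau^2h}{h+\tau}\le\Delta_p .\qquad\square$$

### B.2 Proof of Theorem 2

Let $\rho=\sqrt{\lambda_{p+1}/\lambda_{k+1}}$. Rescaling the data turns one covariance rule into another, so we may assume
$$\lambda_{k+1}=\frac{1+\rho}{2\rho},\qquad\lambda_{p+1}=\frac{\rho(1+\rho)}2,\qquad\Delta_p=\rho .$$
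Use Section A.1 with $j=k$, $r_0=1$ and $\Sigma_0=\sum_{i>k}\lambda_ie_ie_i^T$, where $e_{k+1},\dots,e_d$ is an orthonormal basis of $V$. Then $\Lambda=\operatorname{tr}\Sigma_0=T_k$, and for large $M$ the trailing eigenvalues are as prescribed.

The rule returns subspaces $H^{(M)}$ that depend neither on the signal nor on $J$. Pass to a subsequence along which they converge, and call the limit $H$.

**Choice of signal.** Let $W=\operatorname{span}(e_{k+1},\dots,e_{p+1})$. If $A\subset H$, then $\dim(H\cap V)=p-k<\dim W$, so some unit vector $z\in W$ is orthogonal to $H$. If $A\not\subset H$, take $z=e_{p+1}$. After a change of sign, write
$$z=\cos\phi\,e_{k+1}+\sin\phi\,w,$$
where $\phi\in[0,\pi/2]$ and $w\in W\cap e_{k+1}^\perp$ is a unit vector. Put
$$\theta=\arccos\frac1{1+\rho},\qquad\psi=\min\{\phi,\theta\},\qquad v=\frac{1+\rho}2(\cos\psi\,e_{k+1}+\sin\psi\,w).$$
Inverting $\Sigma_0$ on $W$ and using $\psi\le\theta$, we get
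$$v^T\Sigma_0^{-1}v\le\frac{(1+\rho)^2}4\Big(\frac{\cos^2\theta}{\lambda_{k+1}}+\frac{\sin^2\theta}{\lambda_{p+1}}\Big)=\frac{\rho}{2(1+\rho)}+\frac{2+\rho}{2(1+\rho)}=1 .$$
Thus $vv^T\preceq\Sigma_0$, and $\mu=[v]$ is a signal.

**A good sphere.** The unit sphere of $A\oplus\mathbb Rv$ is anchored and has gain $2\|v\|-1=\rho$. Lemma 1(i) gives $L^*\le T_k-\Delta_p+N/J$.

**No gain in $H$.** If $A\not\subset H$, then $\gamma(H)=-\infty$. Otherwise $z\perp H$, and the angle between $v$ and $z$ is at most $\pi/2-\theta$. Hence $\|P_Hv\|\le\|v\|\cos\theta=1/2$.

An anchored sphere in $H$ has carrier $A\oplus\mathbb Ru$ for a unit vector $u\in H\cap V$. Choosing the sign of $u$, its center is $\beta u$ with $\beta\ge0$, and its radius is $r=\sqrt{1+\beta^2}\ge1$. With $y=|\langle u,v\rangle|\le1/2$, its gain is
$$y^2-\frac12\sum_\pm(|\beta\pm y|-r)^2=2r\max\{\beta,y\}-\beta^2-r^2\le0, \tag{B.2}$$
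because $2r\beta\le\beta^2+r^2$ and $2ry\le r^2$.

So $\gamma(H)\le0$, and Lemma 1(ii) gives $\liminf_M L(H^{(M)})\ge T_k-C/\sqrt J$. Take $J$ large and then $M$ large. $\square$

### B.3 Proof of Theorem 3

Put
$$g_q=\max_{t\ge1}\frac{2t}{(t+1)(t^2+q)} .$$
The derivative of this function has the sign of $q-t^2-2t^3$. For $q\le3$ the maximum is at $t=1$, and $g_q=1/(q+1)$. For $q\ge4$ it is at the root of $2t^3+t^2=q$, and $g_q=1/(t(t+1)^2)>1/(q+1)$. In both cases $C_q=1/(1-g_q)$.

**Upper bound.** Let $p=k+q$. By Theorem 1 we may assume $\tau^2=\lambda_{p+1}>0$. We have $T_{k+1}\ge q\tau^2$. If $\mathscr L(S)<L_p$, Lemma 3 gives $L_p\ge q\tau^2+h^2$, and then
$$\frac{L_p-\mathscr L(S)}{L_p}\le\frac{2\tau^2}{\sigma(\sigma+\tau)}\cdot\frac{h^2}{q\tau^2+h^2}\le\frac{2\tau^2\sigma}{(\sigma+\tau)(q\tau^2+\sigma^2)}\le g_q .$$
The second step uses $h\le\sigma$, and the third takes $t=\sigma/\tau\ge1$. Hence $L_p\le C_qL^*$.

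**Sharpness.** Let $t$ be the maximizer. Apply Theorem 2 with $\lambda_{k+1}=t^2$, with $\lambda_{k+2}=\dots=\lambda_{p+1}=1$, and with any remaining eigenvalues zero. Then $\Delta_p/T_k=g_q$, so the ratio comes arbitrarily close to $C_q$ or exceeds it.

**Size of $C_q$.** We have $\Delta_p\le2\lambda_{p+1}\le2T_{k+1}/q\le2L^*/q$, so $C_q\le1+2/q$. Taking $t=q^{1/3}$ shows that $\liminf qg_q\ge2$. Since $C_q-1\ge g_q$, it follows that $q(C_q-1)\to2$. $\square$

### B.4 Proof of Theorem 4

Theorem 3 and (2.3) give $\kappa_k\le2$.

For the lower bounds, take $d=k+2$ and use Section A.1. The rule returns bases $R^{(M)}$ that depend neither on the signal nor on $J$. Along a subsequence they converge to a basis $R$. The limiting coordinate carriers are the hyperplanes $y^\perp$ with $y\in R$, and $\gamma(y^\perp)=-\infty$ unless $y\in V$.

Choose an orthonormal basis $b_1,\dots,b_N$ of $V$ containing all members of $R$ that lie in $V$. We apply Lemma 1(ii) to each of the $d$ hyperplanes, so it is enough to bound each $\gamma(b_i^\perp)$.

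**Lower bound for $k\ge3$.** Take $j=k-3$, $N=5$, $r_0=12/\sqrt5$ and $\Sigma_0=36I$. Then $\Lambda=72$ and $\operatorname{tr}\Sigma_0=180$. Put
$$\mathbf 1=b_1+\dots+b_5,\qquad v_i=6b_i-\mathbf 1\quad(1\le i\le5).$$
These vectors define a signal, since $\sum v_iv_i^T=36I-7\,\mathbf 1\mathbf 1^T$.

Each $v_i$ projects onto $\mathbf 1^\perp$ with squared length $29-1/5=r_0^2$. The sphere of radius $r_0$ about $0$ in $\mathbf 1^\perp$ is anchored and has gain $5r_0^2=144$. Thus $L^*\le36+O(1/J)$.

The projections of the $v_i$ onto $b_5^\perp$ are the vectors $y_i$ of Lemma 2. An anchored sphere with carrier $b_5^\perp$ has its center in $\operatorname{span}(b_1,\dots,b_4)$. Its gain is therefore
$$\sum_i\|y_i\|^2-Q\le116-8=108 .$$
By symmetry, $\gamma(b_i^\perp)\le108$ for every $i$. Lemma 1(ii) gives $\liminf_M L_{R^{(M)}}\ge72-C/\sqrt J$. Letting $J\to\infty$ proves (a).

**Lower bound for $k\le2$.** Take $j=k$, $N=2$, $r_0=1$, $\Sigma_0=\frac12I$ and $\mu=[(b_1+b_2)/2]$. Here $\Lambda=\operatorname{tr}\Sigma_0=1$. By (B.2), $\gamma(b_1^\perp)\le0$ and $\gamma(b_2^\perp)\le0$. The unit sphere of $A\oplus\mathbb R(b_1+b_2)$ has gain $\sqrt2-1$. Lemma 1 gives
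$$\kappa_k\ge\frac1{2-\sqrt2}=1+\frac1{\sqrt2}.$$

Neither example depends on the ties in $\Sigma_0$. Replacing it by a slightly larger matrix with distinct eigenvalues changes all the bounds arbitrarily little.

**Strict upper bound for $k\le2$.** Suppose that $L_{\rm SRCA}/L^*\to2$ along a sequence of datasets. Then eventually $d\ge k+2$ and $\lambda_{k+2}>0$. Rescale so that $\lambda_{k+2}=1$, and put $t=\sqrt{\lambda_{k+1}}\ge1$. By (3.3),
$$\liminf\frac{2t}{(t+1)(t^2+1+T_{k+2})}\ge\frac12 .$$
This forces $t\to1$ and $T_{k+2}\to0$. By (2.3), $L^*\to1$ and $L_{\rm SRCA}\to2$. Also $L_{k+2}\to1$, trivially when $d=k+2$ and by Theorem 1 otherwise.

Choose spheres $S$ with $\mathscr L(S)\to1$ and carriers $F=H_{k+2}\cap z^\perp$, where $z=\sum_{i\le k+2}z_ie_i$ is a unit vector. After changing signs of the $e_i$ and passing to a subsequence, $z_i\to\bar z_i\ge0$. By (2.1),
$$\mathscr L(S)=1+T_{k+2}+\sum_iz_i^2(\lambda_i-1)+\mathbb E\operatorname{dist}^2(P_FX,S).$$
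The last three terms are nonnegative, so each tends to zero. In particular, $\lambda_i\to1$ whenever $\bar z_i>0$.

Choose $i$ with $\bar z_i$ largest. Then $\bar z_i\ge(k+2)^{-1/2}\ge1/2$. Let
$$w=\frac{z+e_i}{\|z+e_i\|},\qquad U=I-2ww^T .$$
The reflection $U$ sends $z$ to $-e_i$, so it maps $F$ onto the coordinate carrier $H_{k+2}\cap e_i^\perp$. For fixed $\alpha\in(0,1]$, the sphere $\alpha US$ is therefore available to SRCA. The triangle inequality in $L^2$ gives
$$\liminf\mathbb E\|X-\alpha UP_FX\|^2\ge2 . \tag{B.3}$$

First take $\alpha=1$. On $H_{k+2}$ the form $\Sigma-I$ is positive semidefinite, and it tends to zero on $z$ and on $e_i$. By the Cauchy–Schwarz inequality, it also tends to zero on the pairs $(w,w)$ and $(z,w)$. Since $\langle z,w\rangle^2=(1+z_i)/2$,
$$\mathbb E\|UX-P_FX\|^2=T_{k+2}+\mathbb E\big\|\langle z,X\rangle z-2\langle w,X\rangle w\big\|^2\longrightarrow3-2\bar z_i .$$
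The left side equals $\mathbb E\|X-UP_FX\|^2$, so (B.3) gives $\bar z_i\le1/2$. This forces $k=2$ and $\bar z_1=\dots=\bar z_4=1/2$. Consequently $\lambda_1,\dots,\lambda_4\to1$.

Now $\operatorname{tr}(UP_F)=3-2(1-\langle z,w\rangle^2)\to5/2$, so
$$\mathbb E\|X-\alpha UP_FX\|^2\longrightarrow4-5\alpha+3\alpha^2 .$$
At $\alpha=5/6$ the limit is $23/12<2$, contradicting (B.3). Hence $\kappa_k<2$ for $k\le2$. $\square$
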